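\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,esint,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\def\NN{\mathbb{N}}\def\PP{\mathbb{P}}\def\RR{\mathbb{R}}\def\SS{\mathbb{S}}
\def\cH{\mathcal{H}}\def\cL{\mathcal{L}}\def\cB{\mathcal{B}}
\def\cC{\mathcal{C}}\def\cP{\mathcal{P}}\def\cE{\mathcal{E}}

\title{Saturation and Inverse Theorems for Antipodally Separated Shallow ReLU$^k$ Networks and Targets without Kinks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mao and Xu showed that linearized ReLU$^k$ networks with antipodally quasi-uniform parameters on $\SS^d$ saturate at the $\cL^2$ rate $n^{-s/d}$, $s=\frac{d+2k+1}{2}$, for targets of Sobolev smoothness greater than $s$. For $d\geq2$ and $k\geq1$, we determine how far this smoothness assumption can be lowered.

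First, suppose only that the target has no kink along a hyperplane, which holds for all functions in $\cC^k$ or in $\cH^{k+1/2}$. Along any one antipodally quasi-uniform sequence, and with unrestricted coefficients, the rate $o(n^{-s/d})$ then forces the target to vanish, the rate $\mathcal O(n^{-s/d})$ forces it into $\cH^s$, and the rate $\mathcal O(n^{-r/d})$, $k+\frac12<r<s$, forces it into $\cB^r_{2,\infty}$. Interior versions hold on Euclidean domains. The index $k+\frac12$ cannot be lowered for nested sequences, and the conclusions fail without antipodal separation.

Second, on the sphere, a target in $\cH^r$, $k+\frac12<r<s$, that is not a polynomial of degree at most $k$ has error at least $n^{-r/(2r-2k-1)}$ for all large $n$ and all parameters. At $r=k+\frac12$ the bound is $e^{-o(n)}$. Both bounds are sharp along subsequences of every antipodally quasi-uniform sequence.
\end{abstract}

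\section{Introduction}

A shallow ReLU$^k$ network is a linear combination of neurons $\sigma_k(w\cdot x+b)$, where $\sigma_k(t)=(\max\{t,0\})^k$ and the inner parameter $\theta=(w,b)$ may be taken on the sphere $\SS^d$. Its approximation theory involves two smoothness indices,
\begin{equation}
\kappa:=k+\frac12,\qquad s:=\frac{d+2k+1}{2}=\kappa+\frac d2 .
\end{equation}
A single neuron has Sobolev smoothness $r$ only for $r<\kappa$. Nevertheless, $n$ neurons approximate functions in $\cH^r$ at the rate $n^{-r/d}$ for all $r\leq s$, even when the inner parameters are prescribed \cite{Pet,MSX,LMX25}.

We describe the situation first on the sphere. For sets $\Theta_n\subset\SS^d$ of $n$ points, put
\[
L^k(\Theta_n):=\operatorname{span}\{\sigma_k(\theta\cdot\circ):\theta\in\Theta_n\},\qquad
E_n(f):=\inf_{F\in L^k(\Theta_n)}\|f-F\|_{\cL^2(\SS^d)} .
\]
Let $\rho$ denote the geodesic distance and let $\rho_\pm(\theta,\theta'):=\min\{\rho(\theta,\theta'),\rho(\theta,-\theta')\}$. The sequence $\{\Theta_n\}$ is \emph{quasi-uniform} if every point of $\SS^d$ lies within $Cn^{-1/d}$ of $\Theta_n$ and distinct points of $\Theta_n$ satisfy $\rho\geq cn^{-1/d}$. It is \emph{antipodally quasi-uniform} if they also satisfy $\rho_\pm\geq cn^{-1/d}$. For such sequences, Mao and Xu \cite{MX} proved that, for large $n$,
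\begin{equation}\label{eq:MX}
E_n(f)\gtrsim n^{-s/d}\|f\|_{\cL^2(\SS^d)},\qquad f\in\cH^r(\SS^d),\quad r>s .
\end{equation}
Among targets smoother than $s$, only zero is therefore approximated at the rate $o(n^{-s/d})$. Liu, Mao and Xu \cite{LMX26} extended \eqref{eq:MX} to bounded domains, again for $r>s$.

A classical saturation theorem assumes much less about the target. It also identifies the functions that attain the critical rate \cite{DL}. The obstacle to such a theorem for networks is that, along a nested sequence, a single neuron is eventually represented exactly. Liu, Mao, Siegel and Xu \cite{LMSX} showed that $E_n(f)=\mathcal O(n^{-r/d})$ along a nested antipodally quasi-uniform sequence implies $f\in\cB^r_{2,\infty}$ when $r<\kappa$, and that this fails when $r\geq\kappa$. They recovered the implication for all $r<s$ under either of two extra hypotheses: a bound on the outer coefficients, or the same rate along a second sequence whose union with the first is antipodally separated. Euclidean counterparts appear in \cite{LMX26}. Similarly, Wenzel's inverse and saturation theorems for kernels in the superconvergence range \cite{Wen} assume the rate along all quasi-uniform sequences; see also the discussion in \cite{WS}.

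Our first result is that the kink of a neuron is the only obstacle. We call a function \emph{kink-free} if, in a weak integral sense, its $k$th derivatives do not jump across any hyperplane (Definition~\ref{def:kink}). All functions in $\cC^k$ and all functions in $\cH^{k+1/2}$ are kink-free. For a kink-free $f$ and any one antipodally quasi-uniform sequence, nested or not, Theorem~\ref{thm:sphere} gives:
\begin{enumerate}
\item if $E_n(f)=\mathcal O(n^{-r/d})$ with $\kappa<r<s$, then $f\in\cB^r_{2,\infty}(\SS^d)$;
\item if $E_n(f)=\mathcal O(n^{-s/d})$, then $f\in\cH^s(\SS^d)$;
\item if $E_n(f)=o(n^{-s/d})$, then $f=0$.
\end{enumerate}
Each conclusion implies that $f$ is kink-free, so the hypothesis is necessary. The smoothness needed for saturation thus drops from more than $\frac{d+2k+1}{2}$ to $k+\frac12$, which does not depend on the dimension. Theorem~\ref{thm:domain} gives interior versions on Euclidean domains, with polynomials of degree at most $k$ in place of zero. Theorem~\ref{thm:antipodal} shows that ordinary quasi-uniformity is not enough: it allows arbitrarily fast convergence to a function in $\cC^k\setminus\cH^s$.

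Statement 3 excludes a fast rate along the whole sequence, while \eqref{eq:MX} holds at every large $n$. Our second result shows that these two forms of saturation separate below $s$. For $f\in\cH^r(\SS^d)$ not a polynomial of degree at most $k$, and for arbitrary sets $\Theta_n$, we prove
\begin{equation}\label{eq:intro2}
\begin{aligned}
n^{\frac{r}{2r-2k-1}}E_n(f)&\to\infty &&\text{if }\kappa<r<s,\\
e^{\epsilon n}E_n(f)&\to\infty\quad\text{for every }\epsilon>0 &&\text{if }r=\kappa .
\end{aligned}
\end{equation}
Neither statement can be improved for any antipodally quasi-uniform sequence, and for $r<\kappa$ there is no lower bound of this kind (Theorems~\ref{thm:lower} and~\ref{thm:sharp}). In particular, \eqref{eq:MX} is false for every $r<s$.

The main step is a comparison principle. If two separated networks are close in $\cL^2$, then a suitable weighted norm of their coefficients is almost the same, although the union of their parameter sets need not be separated. Applying it to consecutive levels shows that coefficient mass which does not decay must concentrate on fixed hyperplanes, where it creates kinks in the target. Hence, for kink-free targets, the coefficient bound assumed in \cite{LMSX} follows from the approximation rate.

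The almost orthogonality that we use is a finite-difference form of the localization estimates in \cite{MX,LMX26}. The passage from a coefficient bound to Besov regularity follows \cite{LMSX}. The results also have univariate precedents. Inverse theorems for splines are classically obtained by mixing the knots \cite[Chapter~12]{DL}. For the Haar system, Golubov \cite{Gol} showed that a continuous function with coefficients $o(n^{-3/2})$ is constant, and Garrig\'os, Seeger and Ullrich \cite{GSU} showed that Haar coefficients give an equivalent norm on $\cB^r_{p,q}(\RR)$ for $1/p<r<1$. The proof of \eqref{eq:intro2} adapts the fooling functions of cubature theory \cite{Hes} and the logarithmic cutoffs of capacity theory \cite{AH}.

We assume $d\geq2$ and $k\geq1$ throughout. The symbols $\lesssim$, $\gtrsim$ and $\simeq$ hide constants that may depend on $d$, $k$, the smoothness indices and the quasi-uniformity constants, but not on the level of discretization.

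\section{Localized differences and coefficient bounds}

This section shows that the coefficients of separated networks converging to a kink-free function are controlled by the errors at the finer levels (Lemma~\ref{lem:coef}).

\subsection{Spherical harmonics and separated networks}

We use the normalized measure on $\SS^d$. Let $\{Y_{m,\ell}\}_\ell$ be an orthonormal basis of the spherical harmonics of degree $m$, let $\Pi_m$ be the projection onto their span, and let $\cP_N=\sum_{m\leq N}\Pi_m$, with range $\PP_N(\SS^d)$. We set $\|f\|_{\cH^r}^2=\sum_m(1+m)^{2r}\|\Pi_mf\|_{\cL^2}^2$. On the sphere or on a ball, put
\[
K(f,t):=\inf_{u\in\cH^s}\big(\|f-u\|_{\cL^2}+t\|u\|_{\cH^s}\big).
\]
For $0<r<s$ and $1\leq q\leq\infty$, the Besov space $\cB^r_{2,q}$ consists of the $f\in\cL^2$ with $(2^{jr}K(f,2^{-js}))_{j\geq0}\in\ell^q$. In particular $\cB^r_{2,2}=\cH^r$.

By \cite[Appendix~D.2]{Bach} (see also \cite[Section~2.1]{MX}),
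\begin{equation}\label{eq:expansion}
\sigma_k(\theta\cdot\eta)=\sum_{m\geq0}\widehat{\sigma_k}(m)\sum_\ell Y_{m,\ell}(\theta)Y_{m,\ell}(\eta),
\end{equation}
where $\widehat{\sigma_k}(m)=0$ if $m>k$ and $m-k$ is even, and $|\widehat{\sigma_k}(m)|\simeq(1+m)^{-s}$ for all other $m$. A subscript $*$ on a function space denotes the closed subspace on which $\Pi_m$ vanishes whenever $\widehat{\sigma_k}(m)=0$. All networks lie in $\cL^2_*$. We use the following direct theorem.

\begin{theorem}[{\cite[Theorem~4.1]{LMX25}, as stated in \cite[Theorem~3.1]{LMSX}}]\label{thm:direct}
Let $\{\Theta_n\}$ be quasi-uniform and $u\in\cH^s_*(\SS^d)$. There is $F=\sum_{\theta\in\Theta_n}a_\theta\sigma_k(\theta\cdot\circ)$ with
\[
\|u-F\|_{\cL^2}\lesssim n^{-s/d}\|u\|_{\cH^s},\qquad \|a\|_2\lesssim n^{-1/2}\|u\|_{\cH^s}.
\]
\end{theorem}

Let $0<\delta\leq1$. A set $\Theta\subset\SS^d$ is \emph{$\delta$-separated} if $\rho_\pm(\theta,\theta')\geq\delta$ for distinct $\theta,\theta'\in\Theta$. Such a set has $\lesssim(R/\delta)^d$ points in any $\rho_\pm$-ball of radius $R\geq\delta$. Summing over dyadic annuli gives
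\begin{equation}\label{eq:packing}
\sum_{\theta'\in\Theta:\ \rho_\pm(\theta,\theta')\geq\delta/2}\rho_\pm(\theta,\theta')^{-d-1}\lesssim\delta^{-d-1},\qquad\theta\in\SS^d .
\end{equation}
A \emph{$\delta$-separated network} on $\SS^d$ is a sum $\sum_{\theta\in\Theta}a_\theta\sigma_k(\theta\cdot\circ)$ over such a set. On a subset of $\RR^d$ we also allow a polynomial term:
\[
F=p+\sum_{\theta\in\Theta}a_\theta\sigma_\theta,\qquad \sigma_\theta(x):=\sigma_k(\theta\cdot\tilde x),\quad \tilde x:=(x,1),\quad p\in\PP_k(\RR^d).
\]
The two settings are linked by charts. For a function $f$ on $\SS^d$ and an orthogonal matrix $U$, put
\[
f_U(x):=|\tilde x|^kf(U\tilde x/|\tilde x|),\qquad x\in\RR^d .
\]
This map sends $\sigma_k(\theta\cdot\circ)$ to $\sigma_{U^\top\theta}$. It is bounded from $\cH^r(\SS^d)$ to $\cH^r(B)$ for every ball $B$ and every $r\geq0$.

\begin{lemma}\label{lem:smooth}
Let $F$ be a $\delta$-separated network on $\SS^d$ with coefficient vector $a$, and let $N\in\NN$ satisfy $N\gtrsim\delta^{-1}$. Then
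\[
\|\cP_NF\|_{\cH^s}\lesssim N^{d/2}\|a\|_2,\qquad \|F-\cP_NF\|_{\cL^2}\lesssim N^{-\kappa}\|a\|_2 .
\]
\end{lemma}

\begin{proof}
The space $\PP_N(\SS^d)$ is reproduced by a kernel bounded by $CN^d(1+N\rho)^{-d-1}$ \cite[Section~2.6]{DX}. The Cauchy--Schwarz inequality and \eqref{eq:packing} therefore give $\sum_{\theta\in\Theta}P(\theta)^2\lesssim N^d\|P\|_{\cL^2}^2$ for $P\in\PP_N(\SS^d)$. By \eqref{eq:expansion} and duality,
\[
\|\cP_NF\|_{\cH^s}^2\lesssim\sum_{m\leq N}\sum_\ell\Big(\sum_\theta a_\theta Y_{m,\ell}(\theta)\Big)^2
=\sup_{P\in\PP_N,\ \|P\|_{\cL^2}=1}\Big(\sum_\theta a_\theta P(\theta)\Big)^2\lesssim N^d\|a\|_2^2 .
\]
Applied to $2N$, this gives $\|\cP_{2N}F-\cP_NF\|_{\cL^2}\lesssim N^{d/2-s}\|a\|_2=N^{-\kappa}\|a\|_2$. Summing over $N,2N,4N,\dots$ proves the second estimate.
\end{proof}

\subsection{Functions without kinks}

Write $\Delta_yf=f(\cdot+y)-f$. For a hyperplane $H\subset\RR^d$, let $H(t):=\{x:\operatorname{dist}(x,H)\leq t\}$.

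\begin{definition}\label{def:kink}
Let $\Omega\subset\RR^d$ be open. A function $f\in\cL^2_{\rm loc}(\Omega)$ is \emph{kink-free} if, for every hyperplane $H$ and every compact $Q\subset\Omega$,
\begin{equation}\label{eq:kink}
\sup_{|y|\leq t}\int_{Q\cap H(t)}|\Delta_y^{k+1}f(x)|\,dx=o(t^{k+1})\qquad(t\to0).
\end{equation}
A function $f\in\cL^2(\SS^d)$ is kink-free if every $f_U$ is kink-free on $\RR^d$.
\end{definition}

No rate and no uniformity in $H$ are required. For a neuron whose hyperplane $H$ meets the interior of $Q$, the left side of \eqref{eq:kink} has exact order $t^{k+1}$.

\begin{lemma}\label{lem:kink}
Functions in $\cC^k$ and functions in $\cH^\kappa_{\rm loc}$, on $\Omega$ or on $\SS^d$, are kink-free.
\end{lemma}

\begin{proof}
By the charts and a cutoff, we may assume that $f$ has compact support in $\RR^d$. The set $Q\cap H(t)$ has measure $\mathcal O(t)$. If $f\in\cC^k$, then $\Delta_y^{k+1}f=o(t^k)$ uniformly for $|y|\leq t$, which gives \eqref{eq:kink}. If $f\in\cH^\kappa$, then Plancherel's theorem and dominated convergence give
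\[
\sup_{|y|\leq t}\|\Delta_y^{k+1}f\|_{\cL^2}^2\lesssim t^{2\kappa}\int\min\{1,t|\xi|\}\,|\xi|^{2\kappa}|\widehat f(\xi)|^2\,d\xi=o(t^{2\kappa}),
\]
and \eqref{eq:kink} follows from the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Averaged differences and localization}

In this subsection and the next, all networks are considered on the open unit ball $B\subset\RR^d$, and $B_R$ is the concentric ball of radius $R$. For $\theta=(w,b)$ let $H_\theta=\{x:w\cdot x+b=0\}$. A neuron with $H_\theta\cap B=\emptyset$ is a polynomial on $B$, and we absorb it into the polynomial term. The remaining parameters satisfy $|w|>2^{-1/2}$. For them we put $\ell_\theta(x)=(w\cdot x+b)/|w|$.

Fix an even integer $M\geq k+d+1$ and define
\[
D_tf(x):=\fint_{|y|\leq1/M}\Delta_{ty}^Mf(x)\,dy .
\]
This operator annihilates $\PP_k$ and uses only values of $f$ within distance $t$ of $x$. By homogeneity and rotation invariance,
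\begin{equation}\label{eq:profile}
D_t\sigma_\theta(x)=|w|^kt^k\psi\Big(\frac{\ell_\theta(x)}{t}\Big),\qquad\psi(u):=\fint_{|y|\leq1/M}\Delta_{y_1}^M\sigma_k(u)\,dy .
\end{equation}
The function $\psi$ is bounded and supported in $[-1,1]$. For $v\in\RR$, the function $\Delta_v^{k+1}\sigma_k$ has compact support and integral $k!\,v^{k+1}$. Let $M'=M-k-1\geq d$. Moving the other $M'$ differences onto a monomial gives
\begin{equation}\label{eq:moments}
\int u^i\psi(u)\,du=0\quad(0\leq i<M'),\qquad \int u^{M'}\psi(u)\,du=(-1)^{M'}M'!\,k!\fint_{|y|\leq1/M} y_1^M\,dy\neq0 .
\end{equation}
In particular, $\psi\neq0$.

For $m\geq1$ let $R_m=1-2^{-m-1}$. Choose $\chi_m\in\cC_c^\infty(B_{R_{m+1}})$ with $0\leq\chi_m\leq1$, $\chi_m=1$ on $B_{R_m}$, and $|\nabla^i\chi_m|\lesssim2^{mi}$ for $i\leq d$. For $0<t\leq2^{-m-3}$ define
\[
\langle f,g\rangle_{m,t}:=t^{-2\kappa}\int\chi_m^2\,D_tf\,D_tg\,dx,\qquad
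\mu_m(\theta):=|w|^{2k}\|\psi\|_{\cL^2(\RR)}^2\int_{H_\theta}\chi_m^2 .
\]
Since $R_{m+1}+t\leq R_{m+2}<1$, the associated seminorm satisfies
\begin{equation}\label{eq:trivial}
\|f\|_{m,t}\leq2^Mt^{-\kappa}\|f\|_{\cL^2(B)} .
\end{equation}
Call $\theta$ \emph{$m$-active} if $H_\theta$ meets $B_{R_{m+2}}$. If $\theta$ is not $m$-active, then $\chi_mD_t\sigma_\theta=0$ and $\mu_m(\theta)=0$. If it is $m$-active, then $H_\theta\cap B_{R_{m+3}}$ is a disc of radius $\gtrsim2^{-m/2}$, and so
\begin{equation}\label{eq:active}
\mu_{m+3}(\theta)\gtrsim2^{-md}.
\end{equation}

\begin{lemma}\label{lem:gram}
For $m\geq1$, $0<t\leq2^{-m-3}$ and $\theta'\neq\pm\theta$,
\[
\big|\|\sigma_\theta\|_{m,t}^2-\mu_m(\theta)\big|\lesssim2^mt,\qquad
|\langle\sigma_\theta,\sigma_{\theta'}\rangle_{m,t}|\lesssim2^{md}\Big(\frac{t}{\rho_\pm(\theta,\theta')}\Big)^{d+1}.
\]
The constants depend only on $d$ and $k$.
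\end{lemma}

\begin{proof}
By \eqref{eq:profile},
\begin{equation}\label{eq:gram}
\langle\sigma_\theta,\sigma_{\theta'}\rangle_{m,t}=\frac{|w|^k|w'|^k}{t}\int\chi_m^2\,\psi(\ell_\theta/t)\,\psi(\ell_{\theta'}/t)\,dx .
\end{equation}
For $\theta'=\theta$ this equals $|w|^{2k}\int\psi(u)^2\big(\int_{\{\ell_\theta=tu\}}\chi_m^2\big)\,du$. The inner integral differs from $\int_{H_\theta}\chi_m^2$ by $\mathcal O(2^mt)$, which proves the first estimate. In particular $\|\sigma_\theta\|_{m,t}\lesssim1$, and this gives the second estimate when $\rho_\pm(\theta,\theta')\leq2\pi t$.

Now let $\rho_\pm(\theta,\theta')>2\pi t$. Write $\ell_\theta=\omega\cdot x+\beta$ and $\ell_{\theta'}=\omega'\cdot x+\beta'$, and choose a sign $\iota$ so that the angle $\alpha$ between $\omega$ and $\iota\omega'$ is at most $\pi/2$. We may assume that the integrand in \eqref{eq:gram} is nonzero somewhere in $B$. Then $|\beta-\iota\beta'|\leq|\omega-\iota\omega'|+2t$. Since $\theta$ is the radial projection of $(\omega,\beta)$ and $|(\omega,\beta)|\geq1$,
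\[
\rho_\pm(\theta,\theta')\leq\tfrac\pi2\,|(\omega,\beta)-\iota(\omega',\beta')|\leq\pi|\omega-\iota\omega'|+\pi t .
\]
It follows that $\sin\alpha\gtrsim\rho_\pm(\theta,\theta')$.

Use as coordinates $u=\ell_\theta(x)$, $v=\ell_{\theta'}(x)$, and the projection $z$ of $x$ onto $\{\omega,\omega'\}^\perp$, which is absent when $d=2$. Then $dx=du\,dv\,dz/\sin\alpha$ and $|\partial x/\partial v|=1/\sin\alpha$. The integration is over $|u|,|v|\leq t$ and $|z|\leq1$. By \eqref{eq:moments}, we may subtract from $\chi_m^2$ its Taylor polynomial of degree $d-1$ in $v$ at $v=0$. The remainder is $\lesssim(2^mt/\sin\alpha)^d$. Hence \eqref{eq:gram} is $\lesssim(t/\sin\alpha)(2^mt/\sin\alpha)^d$ in absolute value.
\end{proof}

\subsection{Comparing the coefficients of two networks}

For a network $F=p+\sum_\theta a_\theta\sigma_\theta$ and $\lambda\geq\lambda_0:=2^{2d\kappa+1}$, put
\[
W_m(F):=\Big(\sum_\theta\mu_m(\theta)a_\theta^2\Big)^{1/2},\qquad X_\lambda(F):=\sum_{m\geq1}\lambda^{-m}W_m(F).
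\]
These are finite seminorms of the coefficient vector, and they do not increase when neurons are deleted. Since $R_1=3/4$,
\begin{equation}\label{eq:inner}
\Big(\sum_{\theta:\ H_\theta\cap B_{1/2}\neq\emptyset}a_\theta^2\Big)^{1/2}\lesssim W_1(F)\leq\lambda X_\lambda(F).
\end{equation}

Let $F$ and $G$ be $\delta$-separated and let $t\leq\min\{\delta,2^{-m-3}\}$. We apply Schur's test to the $m$-active parameters, using Lemma~\ref{lem:gram} and \eqref{eq:packing}, and then use \eqref{eq:active}. This gives
\[
\big|\|F\|_{m,t}^2-W_m(F)^2\big|\lesssim2^{2md}\,\frac t\delta\,W_{m+3}(F)^2 .
\]
Say that $F$ and $G$ are \emph{apart} if their parameter sets have $\rho_\pm$-distance at least $\delta/2$. In that case the same argument gives $|\langle F,G\rangle_{m,t}|\lesssim2^{2md}(t/\delta)W_{m+3}(F)W_{m+3}(G)$. Consequently there is $c_0=c_0(d,k)\in(0,1/8]$ such that, for every $\tau\in(0,1]$, the choice
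\begin{equation}\label{eq:t}
t=c_0\tau^22^{-2md}\delta
\end{equation}
yields
\begin{align}
\big|\|F\|_{m,t}-W_m(F)\big|&\leq\tau W_{m+3}(F),\label{eq:iso}\\
|\langle F,G\rangle_{m,t}|&\leq\tau^2W_{m+3}(F)W_{m+3}(G)\qquad\text{if $F$ and $G$ are apart}.\label{eq:cross}
\end{align}
The errors involve a larger cutoff than the main terms. The sum defining $X_\lambda$ absorbs this shift, so the leading constant in the next lemma is exactly $1$.

\begin{lemma}\label{lem:compare}
Let $F=F'+F''$ and $G=G'+G''$ be $\delta$-separated networks, each split by a partition of its parameter set. Suppose that $G'$ and $F''$ are apart. Then, for $\lambda\geq\lambda_0$ and $0<\tau\leq1$,
\[
X_\lambda(G')\leq X_\lambda(F')+2\lambda^3\tau\big(X_\lambda(F)+X_\lambda(G)\big)+C\tau^{-2\kappa}\delta^{-\kappa}\|F-G\|_{\cL^2(B)},
\]
where $C$ depends only on $d$ and $k$. In particular, this holds with $F'=F$ and $G'=G$ for any two $\delta$-separated networks.
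\end{lemma}

\begin{proof}
Fix $m$, take $t$ from \eqref{eq:t}, and put $S_m=W_{m+3}(F)+W_{m+3}(G)$. Pair the identity $G'=F'+(G-F)+F''-G''$ with $G'$. Since $G'$ is apart from both $F''$ and $G''$, \eqref{eq:cross} gives
\[
\|G'\|_{m,t}^2\leq\|G'\|_{m,t}\big(\|F'\|_{m,t}+\|G-F\|_{m,t}\big)+\tau^2S_m^2 .
\]
Therefore $\|G'\|_{m,t}\leq\|F'\|_{m,t}+\|G-F\|_{m,t}+\tau S_m$. By \eqref{eq:iso} and \eqref{eq:trivial},
\[
W_m(G')\leq W_m(F')+2\tau S_m+C\,2^{2md\kappa}\tau^{-2\kappa}\delta^{-\kappa}\|F-G\|_{\cL^2(B)} .
\]
Multiply by $\lambda^{-m}$ and sum over $m\geq1$.
\end{proof}

\subsection{Upper bounds for the coefficients along a sequence}

Fix $0<\delta_0\leq1$ and put $\delta_j=\delta_02^{-j}$. Given errors $\varepsilon_j\geq0$, define
\begin{equation}\label{eq:T}
T_j:=\sum_{i\geq j}(1+i-j)^{4\kappa}\,2^{i\kappa}\varepsilon_i .
\end{equation}

\begin{lemma}\label{lem:coef}
Let $D$ be a ball in $\RR^d$ or the sphere $\SS^d$, and let $f\in\cL^2(D)$ be kink-free. For $j\geq0$, let $F_j$ be a $\delta_j$-separated network on $D$ with coefficients $a^{(j)}_\theta$. Put $\varepsilon_j=\|f-F_j\|_{\cL^2(D)}$ and assume $T_0<\infty$. Then
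\[
\Big(\sum_\theta|a^{(j)}_\theta|^2\Big)^{1/2}\lesssim T_j,\qquad j\geq0 .
\]
On the sphere, the sum is over all parameters of $F_j$. On a ball, it is over those for which $H_\theta$ meets the concentric ball of half the radius. The constant depends only on $d$, $k$, $\delta_0$ and $D$.
\end{lemma}

\begin{proof}
It suffices to treat $D=B$. Indeed, a similarity of $\RR^d$ preserves kink-freeness, acts on the parameters by a $\rho_\pm$-bi-Lipschitz map, and changes the coefficients by factors $\simeq1$. For the sphere, take finitely many $U$ such that the caps $\{U\tilde x/|\tilde x|:x\in B_{1/2}\}$ cover $\SS^d$. Every great sphere $\theta^\perp$ meets one of these caps, so we may add the estimates for the functions $f_U$ and the networks $(F_j)_U$ on $B$.

\emph{Step 1: comparison of levels.} Fix $\lambda\geq\lambda_0$ and $j\geq0$, and write $X_i=X_\lambda(F_i)$. For $i\geq j$ put $\tau_i=(16\lambda^3)^{-1}(1+i-j)^{-2}$, so that $\sum_i2\lambda^3\tau_i\leq\frac14$. Both $F_i$ and $F_{i+1}$ are $\delta_{i+1}$-separated. Lemma~\ref{lem:compare}, used in both directions, gives
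\[
|X_{i+1}-X_i|\leq2\lambda^3\tau_i(X_i+X_{i+1})+C_\lambda(1+i-j)^{4\kappa}2^{i\kappa}(\varepsilon_i+\varepsilon_{i+1}).
\]
Sum this over $j\leq i<J$. The oscillation of $X_i$ on $j\leq i\leq J$ is then at most $\frac12\max_{j\leq i\leq J}X_i+2C_\lambda T_j$. Thus
\begin{equation}\label{eq:maxmin}
\max_{j\leq i\leq J}X_\lambda(F_i)\leq2\min_{j\leq i\leq J}X_\lambda(F_i)+4C_\lambda T_j .
\end{equation}
Taking $j=0$ and $\lambda=\lambda_0$, we find $A<\infty$ such that
\begin{equation}\label{eq:bounded}
X_{\lambda_0}(F_i)\leq A\quad\text{and hence}\quad W_m(F_i)\leq A\lambda_0^m\qquad\text{for all }i,m .
\end{equation}
From now on, let $X=X_{2\lambda_0}$, so that $X(F_i)\leq A$. We shall prove that $X(F_i)\to0$. The lemma then follows from \eqref{eq:inner} and from \eqref{eq:maxmin} with $J\to\infty$.

\emph{Step 2: reduction to finitely many chains.} Fix $j_0$, and let $\Gamma_{j_0}$ be the parameter set of $F_{j_0}$. For $i\geq j_0$, let $\Gamma_{i+1}$ consist of the parameters of $F_{i+1}$ at $\rho_\pm$-distance less than $\delta_{i+1}/2$ from $\Gamma_i$. Write $F_i=F_i'+F_i''$, where $F_i''$ contains the neurons with parameters in $\Gamma_i$. Then $X(F'_{j_0})=0$, and $F'_{i+1}$ is apart from $F_i''$ at scale $\delta_{i+1}$. Iterating Lemma~\ref{lem:compare}, with $\tau=(1+l)^{-2}$ in the step from $l$ to $l+1$, gives
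\begin{equation}\label{eq:rest}
\sup_{i\geq j_0}X(F_i')\lesssim\sum_{l\geq j_0}\big(A(1+l)^{-2}+(1+l)^{4\kappa}2^{l\kappa}\varepsilon_l\big).
\end{equation}
The right side tends to zero as $j_0\to\infty$. It remains to show that $X(F_i'')\to0$ for each fixed $j_0$.

By separation, each point of $\Gamma_i$ has at most one point of $\Gamma_{i+1}$ at distance less than $\delta_{i+1}/2$. The sets $\Gamma_i$ are therefore covered by at most $\#\Gamma_{j_0}$ chains $\theta_{j_0},\theta_{j_0+1},\dots$. A chain either terminates or converges, up to sign, to a point $\theta_\infty=(w_\infty,b_\infty)$ with
\begin{equation}\label{eq:chain}
\rho_\pm(\theta_i,\theta_\infty)\leq\delta_i/2,\qquad|w_\infty|\geq2^{-1/2}.
\end{equation}
Fix an infinite chain, and let $g_i=a^{(i)}_{\theta_i}\sigma_{\theta_i}$. It suffices to prove $X(g_i)\to0$. By \eqref{eq:bounded}, the $m$th term of $X(g_i)$ is at most $A2^{-m}$. So it suffices to prove $W_m(g_i)\to0$ for each fixed $m$.

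\emph{Step 3: a chain carries no mass in the limit.} Fix $m$ and $\tau\in(0,1]$, and let $t=c_0\tau^22^{-2md}\delta_i$, a fixed multiple of $\delta_i$. We need only consider indices $i$ for which $\theta_i$ is $m$-active, since otherwise $W_m(g_i)=0$. For these indices, $a^{(i)}_{\theta_i}$ and $\|g_i\|_{m,t}$ are bounded in $i$, by \eqref{eq:active}, \eqref{eq:bounded} and \eqref{eq:iso}. Write
\begin{equation}\label{eq:three}
\|g_i\|_{m,t}^2=\langle g_i,f\rangle_{m,t}+\langle g_i,F_i-f\rangle_{m,t}-\langle g_i,F_i-g_i\rangle_{m,t}.
\end{equation}
The second term tends to zero by \eqref{eq:trivial}, because $2^{i\kappa}\varepsilon_i\to0$. The third is at most $\tau^2(A\lambda_0^{m+3})^2$ in absolute value, by \eqref{eq:cross}. For the first, \eqref{eq:profile} gives
\[
|\langle\sigma_{\theta_i},f\rangle_{m,t}|\lesssim t^{-k-1}\int_{B_{R_{m+1}}\cap H_{\theta_i}(t)}|D_tf|\,dx .
\]
By \eqref{eq:chain} and $t\leq\delta_i$, the region of integration lies in $H_{\theta_\infty}(3\delta_i)$. For $|y|\leq1/M$, the difference $\Delta_{ty}^Mf$ is a fixed linear combination of translates of $\Delta_{ty}^{k+1}f$ by vectors of length at most $t$. With $Q$ the closure of $B_{R_{m+2}}$, we obtain
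\[
|\langle\sigma_{\theta_i},f\rangle_{m,t}|\lesssim t^{-k-1}\sup_{|y|\leq4\delta_i}\int_{Q\cap H_{\theta_\infty}(4\delta_i)}|\Delta_y^{k+1}f|\,dx .
\]
This tends to zero because $f$ is kink-free. Now \eqref{eq:three} and \eqref{eq:iso} give $\limsup_iW_m(g_i)\leq2\tau A\lambda_0^{m+3}$. Since $\tau$ is arbitrary, $W_m(g_i)\to0$.
\end{proof}

\section{Saturation for targets of low regularity}

We first derive the inverse theorems from Lemma~\ref{lem:coef}. We then determine the lower bounds that hold at every large width, and finally show that antipodal separation is needed.

\begin{theorem}\label{thm:sphere}
Let $\{\Theta_n\}$ be antipodally quasi-uniform and let $f\in\cL^2(\SS^d)$.
\begin{enumerate}
\item Let $\kappa<r<s$ and $1\leq q\leq\infty$. Then $f\in\cB^r_{2,q,*}(\SS^d)$ if and only if $f$ is kink-free and $(2^{jr}E_{2^{jd}}(f))_{j\geq0}\in\ell^q$.
\item $f\in\cH^s_*(\SS^d)$ if and only if $f$ is kink-free and $E_n(f)=\mathcal O(n^{-s/d})$. In that case
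\[
\limsup_{n\to\infty}n^{s/d}E_n(f)\simeq\|f\|_{\cH^s(\SS^d)} .
\]
\item $f=0$ if and only if $f$ is kink-free and $E_n(f)=o(n^{-s/d})$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $f\in\cL^2_*$, the infimum defining $K(f,t)$ may be restricted to $\cH^s_*$ by orthogonal projection. Theorem~\ref{thm:direct} then gives $E_n(f)\lesssim K(f,n^{-s/d})$. All the spaces in the statement embed in $\cH^\kappa$, so their elements are kink-free by Lemma~\ref{lem:kink}. This proves the ``only if'' parts and the upper bound in item~2.

Conversely, let $f$ be kink-free and satisfy one of the rate conditions, with $r=s$ in items~2 and~3. Let $F_j\in L^k(\Theta_{2^{jd}})$ be the best approximation to $f$ and $\varepsilon_j$ its error. Then $f\in\cL^2_*$, since $F_j\to f$. The networks $F_j$ are $\delta_02^{-j}$-separated for some $\delta_0$, and $T_0<\infty$ because $r>\kappa$. Put $u_j=\cP_{2^j}F_j$. Lemmas~\ref{lem:smooth} and~\ref{lem:coef} give
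\begin{equation}\label{eq:K}
\|f-u_j\|_{\cL^2}+2^{-js}\|u_j\|_{\cH^s}\lesssim\varepsilon_j+2^{-j\kappa}\|a^{(j)}\|_2\lesssim2^{-j\kappa}T_j .
\end{equation}
Moreover,
\begin{equation}\label{eq:young}
2^{jr}\,2^{-j\kappa}T_j=\sum_{l\geq0}(1+l)^{4\kappa}2^{-l(r-\kappa)}\;2^{(j+l)r}\varepsilon_{j+l},
\end{equation}
and the weights $(1+l)^{4\kappa}2^{-l(r-\kappa)}$ are summable. Item~1 follows from Minkowski's inequality. For $r=s$, \eqref{eq:K} and \eqref{eq:young} show that $u_j\to f$ in $\cL^2$ and that
\[
\limsup_j\|u_j\|_{\cH^s}\lesssim\limsup_j2^{js}\varepsilon_j .
\]
By weak compactness, $\|f\|_{\cH^s}$ obeys the same bound. This proves items~2 and~3.
\end{proof}

\begin{theorem}\label{thm:domain}
Let $\Omega\subset\RR^d$ be bounded, open and connected, and let $f\in\cL^2(\Omega)$ be kink-free. For $j\geq0$, let $F_j$ be any $\delta_02^{-j}$-separated network on $\Omega$, and put $\varepsilon_j=\|f-F_j\|_{\cL^2(\Omega)}$.
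\begin{enumerate}
\item If $(2^{jr}\varepsilon_j)\in\ell^q$ with $\kappa<r<s$ and $1\leq q\leq\infty$, then $f$ belongs to $\cB^r_{2,q}$ locally in $\Omega$.
\item If $\varepsilon_j=\mathcal O(2^{-js})$, then $f\in\cH^s_{\rm loc}(\Omega)$.
\item If $\varepsilon_j=o(2^{-js})$, then $f$ is a polynomial of degree at most $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $D'$ be a ball whose concentric double lies in $\Omega$. Let $G_j$ be the network on $\SS^d$ formed from the parameters and coefficients of those neurons of $F_j$ whose hyperplanes meet $D'$. On $D'$ we have $F_j=p_j+(G_j)_I$, where $p_j\in\PP_k$ and $I$ is the identity matrix. By Lemma~\ref{lem:coef}, the coefficient vector of $G_j$ has norm $\lesssim T_j$. With $u_j=(\cP_{2^j}G_j)_I$, Lemma~\ref{lem:smooth} gives
\begin{equation}\label{eq:Kloc}
\|f-p_j-u_j\|_{\cL^2(D')}+2^{-js}\|u_j\|_{\cH^s(D')}\lesssim2^{-j\kappa}T_j .
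\end{equation}
All norms on $\PP_k$ are equivalent, so $\|p_j\|_{\cH^s(D')}\lesssim\|f\|_{\cL^2(D')}+2^{-j\kappa}T_j+\|u_j\|_{\cH^s(D')}$. Hence, on $D'$,
\[
K(f,2^{-js})\lesssim2^{-j\kappa}T_j+2^{-js}\|f\|_{\cL^2(D')} .
\]
Items~1 and~2 follow from \eqref{eq:young} as before. In item~3, \eqref{eq:Kloc} and \eqref{eq:young} give $u_j\to0$, and therefore $p_j\to f$ in $\cL^2(D')$. Thus $f\in\PP_k$ on every such ball, and on $\Omega$ by connectedness.
\end{proof}

\begin{remark}
The parameters in Theorem~\ref{thm:domain} may depend on $f$, and no bound on their fill distance is needed. On a bounded Lipschitz domain with antipodally quasi-uniform parameters, every $f\in\cH^s(\Omega)$ is approximated at the rate $\mathcal O(n^{-s/d})$ \cite[Theorem~2.2]{LMX25}. The class of kink-free functions attaining this rate therefore lies between $\cH^s(\Omega)$ and $\cH^s_{\rm loc}(\Omega)$.
\end{remark}

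\begin{remark}
For nested sequences, the example of \cite{LMSX} shows that both sufficient conditions in Lemma~\ref{lem:kink} are sharp for Theorem~\ref{thm:sphere}. If $\theta\in\Theta_1$, then $f=\sigma_k(\theta\cdot\circ)$ has $E_n(f)=0$ for all $n$. This function lies in $\cC^{k-1,1}$ and in $\cH^r$ for every $r<\kappa$.
\end{remark}

We turn to bounds at every large width. Let $\cE_n(f)$ be the infimum of $\|f-F\|_{\cL^2(\SS^d)}$ over all networks on $\SS^d$ with at most $n$ neurons. Then $\cE_n(f)\leq E_n(f)$ for every choice of $\Theta_n$.

\begin{theorem}\label{thm:lower}
Let $f\in\cH^r(\SS^d)\setminus\PP_k(\SS^d)$.
\begin{enumerate}
\item If $\kappa<r<s$, then $n^{\frac{r}{2r-2k-1}}\cE_n(f)\to\infty$. At $r=s$, where the exponent equals $s/d$, the lower limit of this expression is positive.
\item If $r=\kappa$, then $e^{\epsilon n}\cE_n(f)\to\infty$ for every $\epsilon>0$.
\end{enumerate}
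\end{theorem}

\begin{proof}
Constants in this proof may depend on $f$. We may assume $f\in\cL^2_*$, since otherwise $\cE_n(f)$ is bounded away from zero. For smooth $\varphi$ with $\varphi(-\eta)=(-1)^{k+1}\varphi(\eta)$, put $\Lambda\varphi=\sum_{m-k\text{ odd}}\widehat{\sigma_k}(m)^{-1}\Pi_m\varphi$. By \eqref{eq:expansion},
\begin{equation}\label{eq:dual}
\langle\sigma_k(\theta\cdot\circ),\Lambda\varphi\rangle=\varphi(\theta),\qquad
|\langle v,\Lambda\varphi\rangle|\lesssim\|v\|_{\cH^\alpha}\|\varphi\|_{\cH^{s-\alpha}}\quad(0\leq\alpha\leq s).
\end{equation}
Choose $m>k$ with $Y:=\Pi_mf\neq0$. Then $m-k$ is odd and $c_f:=|\langle f,\Lambda Y\rangle|>0$.

Let $F$ be a network with parameter set $\Theta$, where $\#\Theta\leq n$. Let $\zeta$ be a smooth even function equal to $1$ on $\Theta$. By \eqref{eq:dual}, $F$ is orthogonal to $\Lambda(Y(1-\zeta))$. Hence
\begin{equation}\label{eq:fool}
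c_f\leq|\langle f,\Lambda(Y\zeta)\rangle|+C\|f-F\|_{\cL^2}\big(1+\|\zeta\|_{\cH^s}\big).
\end{equation}
For every $N$, we also have
\[
|\langle f,\Lambda(Y\zeta)\rangle|\lesssim\|\cP_Nf\|_{\cH^s}\|\zeta\|_{\cL^2}+\|f-\cP_Nf\|_{\cH^r}\|\zeta\|_{\cH^{s-r}} .
\]
Suppose that $\zeta$ is chosen so that $\|\zeta\|_{\cL^2}\to0$ and $\|\zeta\|_{\cH^{s-r}}$ stays bounded as $n\to\infty$, uniformly in $\Theta$. Taking first $N$ and then $n$ large, we get
\begin{equation}\label{eq:fool2}
\|f-F\|_{\cL^2}\geq c\,\big(1+\|\zeta\|_{\cH^s}\big)^{-1}
\end{equation}
for all large $n$. Here $c$ does not depend on the bound for $\|\zeta\|_{\cH^{s-r}}$.

For $0<t\leq1$, let $\zeta_t$ be the spherical convolution of the indicator of $\{\eta:\rho_\pm(\eta,\Theta)\leq t\}$ with a standard zonal mollifier of radius $t$. This function is even and equals $1$ on $\Theta$. Its support has measure $\lesssim nt^d$, and its derivatives of order $i$ are $\lesssim t^{-i}$. Interpolating between integer orders gives
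\begin{equation}\label{eq:cut}
\|\zeta_t\|_{\cH^\alpha}\lesssim n^{1/2}t^{d/2-\alpha},\qquad0\leq\alpha\leq s .
\end{equation}

If $\kappa<r<s$, fix $A>0$ and take $\zeta=\zeta_t$ with $n^{1/2}t^{r-\kappa}=A$. Then $\|\zeta\|_{\cH^{s-r}}\lesssim A$, and $nt^d\to0$ because $r-\kappa<d/2$. For large $n$, \eqref{eq:fool2} gives
\[
\cE_n(f)\gtrsim n^{-1/2}t^\kappa=A^{\frac{\kappa}{r-\kappa}}\,n^{-\frac{r}{2(r-\kappa)}},
\]
with a constant independent of $A$. Since $A$ is arbitrary, the first claim follows.

If $r=s$, take $\zeta=\zeta_t$ with $t=c_1n^{-1/d}$. Then $|\langle f,\Lambda(Y\zeta)\rangle|\leq Cc_1^{d/2}\leq c_f/2$ for small $c_1$, and \eqref{eq:fool} gives $\cE_n(f)\gtrsim n^{-s/d}$.

If $r=\kappa$, fix $\epsilon>0$, let $J=\lceil\epsilon n\rceil$, and take $\zeta=J^{-1}\sum_{J<l\leq2J}\zeta_{2^{-l}}$. For $l\leq l'$, \eqref{eq:cut} gives
\[
|\langle\zeta_{2^{-l}},\zeta_{2^{-l'}}\rangle_{\cH^{d/2}}|\leq\|\zeta_{2^{-l}}\|_{\cH^{(d+1)/2}}\|\zeta_{2^{-l'}}\|_{\cH^{(d-1)/2}}\lesssim n\,2^{-(l'-l)/2}.
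\]
Thus $\|\zeta\|_{\cH^{d/2}}^2\lesssim n/J\leq1/\epsilon$, while $\|\zeta\|_{\cL^2}^2\lesssim n2^{-Jd}\to0$. By \eqref{eq:fool2} and \eqref{eq:cut}, $\cE_n(f)\gtrsim n^{-1/2}2^{-2\kappa\lceil\epsilon n\rceil}$ for large $n$. Since $\epsilon$ is arbitrary, item~2 follows.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $\{\Theta_n\}$ be antipodally quasi-uniform, let $0\leq r<s$, and let $0<\gamma_n\to\infty$. Put
\[
\beta_n=\gamma_n\,n^{-\frac{r}{2r-2k-1}}\quad\text{if }\kappa<r<s,\qquad\beta_n=e^{-n/\gamma_n}\quad\text{if }r=\kappa,
\]
and let $(\beta_n)$ be any positive sequence if $r<\kappa$. Then the functions $f$ with $E_n(f)<\beta_n$ for infinitely many $n$ form a dense $G_\delta$ subset of $\cH^r_*(\SS^d)$. In particular, some of them are not polynomials.
\end{theorem}

\begin{proof}
For each $n_0$, the set of $f\in\cH^r_*$ with $E_n(f)<\beta_n$ for some $n\geq n_0$ is open. By Baire's theorem, it suffices to show that its closure contains every $u\in\cH^s_*$.

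Fix such a $u$, and let $F_n$ be the networks given by Theorem~\ref{thm:direct}. Put $N_0=\lceil n^{1/d}\rceil$, $N=2^LN_0$ and $f_n=\cP_NF_n$, where the integer $L\geq0$ will depend on $n$. By Lemma~\ref{lem:smooth}, with constants depending on $u$,
\begin{equation}\label{eq:sharp1}
E_n(f_n)\leq\|F_n-\cP_NF_n\|_{\cL^2}\lesssim n^{-1/2}N^{-\kappa}.
\end{equation}
We have $\|\cP_{N_0}(F_n-u)\|_{\cH^r}\lesssim n^{(r-s)/d}\to0$, and $\cP_{N_0}u\to u$ in $\cH^r$. Applying Lemma~\ref{lem:smooth} to the dyadic blocks between $N_0$ and $N$ gives
\begin{equation}\label{eq:sharp2}
\|f_n-u\|_{\cH^r}^2\lesssim o(1)+\frac1n\sum_{l=0}^{L-1}(2^lN_0)^{2(r-\kappa)} .
\end{equation}
We choose $L$ as follows.

If $\kappa<r<s$, we may assume $\gamma_n\leq\log(n+2)$. Take $N\simeq\gamma_n^{-1/(2\kappa)}n^{1/(2r-2\kappa)}$, which exceeds $N_0$ for large $n$ because $2r-2\kappa<d$. The last term in \eqref{eq:sharp2} is $\lesssim\gamma_n^{-(r-\kappa)/\kappa}$, and \eqref{eq:sharp1} is $\lesssim\gamma_n^{-1/2}\beta_n$.

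If $r=\kappa$, take $L=\lceil n/\gamma_n\rceil$. The last term in \eqref{eq:sharp2} is $L/n$, and \eqref{eq:sharp1} is $\lesssim n^{-1/2}\beta_n$ because $2^\kappa>e$.

If $r<\kappa$, the last term in \eqref{eq:sharp2} is $\lesssim1/n$ for every $L$. Take $L$ so large that $N^{-\kappa}\leq\beta_n$.

In each case $f_n\to u$ in $\cH^r$, and $E_n(f_n)<\beta_n$ for large $n$. The final assertion holds because the polynomials form a meagre subset of $\cH^r_*$.
\end{proof}

\begin{remark}
For $\kappa<r<s$ we have $\frac{r}{2r-2k-1}>\frac sd$. Hence, for every $r<s$, some nonzero $f\in\cH^r_*$ has $\liminf n^{s/d}E_n(f)=0$. If $r\geq\kappa$, the same $f$ has $\limsup n^{s/d}E_n(f)>0$ by Theorem~\ref{thm:sphere}. The proof of that theorem uses only the widths $2^{jd}$, and these cannot be replaced by an arbitrary subsequence.
\end{remark}

Mao and Xu \cite{MX} observed that an antipodal pair of parameters represents a polynomial exactly. The next example shows that, without antipodal separation, saturation also fails for kink-free targets that are not polynomials.

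\begin{theorem}\label{thm:antipodal}
For every positive sequence $(\beta_n)$, there are a quasi-uniform sequence $\{\Theta_n\}$ and a function $f\in\cC^k(\SS^d)\setminus\cH^s(\SS^d)$ such that $E_n(f)\leq\beta_n$ for all large $n$.
\end{theorem}

\begin{proof}
For $b\in[0,1]$, let $\vartheta(b)$ be the unit vector in the direction $(1,b,\dots,b^d)$. The map $\vartheta$ is bi-Lipschitz, and the arcs $\pm\vartheta([0,1])$ are disjoint. Let $t_1=1/4$, $t_2=1/16$, and let $0<t_{m+1}\leq t_m/4$ be chosen below. Let $\nu$ be the law of $\sum_m\xi_mt_m$, where the $\xi_m$ are independent and uniform on $\{0,1\}$. Define
\[
f(\eta)=\int\sigma_k(\vartheta(b)\cdot\eta)\,d\nu(b).
\]
The measure $\nu$ has no atoms, and for $\eta\neq0$ the equation $\vartheta(b)\cdot\eta=0$ has at most $d$ solutions. Differentiating under the integral and using dominated convergence shows that $f\in\cC^k$. If $f$ belonged to $\cH^s$, then \eqref{eq:dual} would give $|\int\varphi(\vartheta(b))\,d\nu(b)|\lesssim\|\varphi\|_{\cL^2}$ for all smooth $\varphi$ of parity $(-1)^{k+1}$. This is impossible, since such a $\varphi$ can equal $1$ on $\vartheta([0,1])$ and have arbitrarily small norm.

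The set $C_m=\{\sum_{l\leq m}\xi_lt_l:\xi_l\in\{0,1\}\}$ has $2^m$ points with gaps at least $t_m$, and $C_{m+1}=C_m\cup(C_m+t_{m+1})$. Fix a finite set $Z=-Z\subset\SS^d$, disjoint from both arcs, such that the powers $(z\cdot\eta)^k$, $z\in Z$, span the homogeneous polynomials of degree $k$. Put
\[
\Gamma_m=\vartheta(C_m)\cup\big(-\vartheta(C_m+t_{m+1})\big)\cup Z .
\]
Distinct points of $\Gamma_m$ have geodesic distance $\gtrsim t_m$. By the identity $\sigma_k(u)+(-1)^k\sigma_k(-u)=u^k$, the space $L^k(\Gamma_m)$ contains all homogeneous polynomials of degree $k$. It therefore also contains
\[
2^{-m-1}\sum_{b\in C_{m+1}}\sigma_k(\vartheta(b)\cdot\circ).
\]
This function differs from $f$ by at most $Ct_{m+2}$ uniformly, where $C=C(d,k)$. Choose $t_{m+2}$ recursively so that $Ct_{m+2}\leq\beta_n$ for all $n<t_{m+1}^{-d}$.

Given a large $n$, take $m$ with $t_{m+1}<n^{-1/d}\leq t_m$. Then $n\geq4^{md}$, so $\#\Gamma_m\leq n/2$. Enlarge $\Gamma_m$ to a set $\Theta_n$ of $n$ points by repeatedly adding a point farthest from those already chosen. By volume comparison, each added point lies at distance $\gtrsim n^{-1/d}$ from the earlier ones. The added points number at least $n/2$, and their mutual distances are at least the final fill distance, so that distance is $\lesssim n^{-1/d}$. Choose the finitely many remaining sets arbitrarily. Then $\{\Theta_n\}$ is quasi-uniform, and $E_n(f)\leq Ct_{m+2}\leq\beta_n$ for large $n$.
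\end{proof}

\section{Conclusion}

For antipodally quasi-uniform parameters on the sphere, the two assertions in the theorem of Mao and Xu have different ranges of validity. The lower bound of order $n^{-\frac{d+2k+1}{2d}}$ at every large width holds down to smoothness $\frac{d+2k+1}{2}$ and no further. For $k+\frac12<r<\frac{d+2k+1}{2}$, the sharp exponent is $\frac{r}{2r-2k-1}$. The impossibility of a faster rate along the whole sequence holds for every nonzero kink-free target, and hence down to smoothness $k+\frac12$. Among kink-free targets, a single parameter sequence detects Besov smoothness between these two indices, and the saturation class is $\cH_*^{\frac{d+2k+1}{2}}(\SS^d)$.

Several questions remain. Our Euclidean results are interior statements, and we do not know the exact saturation class up to the boundary. We have not described the well-approximated functions that do have kinks, a class that depends on the parameter sequence. Finally, the comparison of coefficients relies on an asymptotic isometry in $\cL^2$, and we have not treated other norms.

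\end{document}
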